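# Sampling Noise Stabilizes Divergence-Based Aggregation: A Tight $k^{-3/2}$ Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergence-based adaptive aggregation (DRAG) pushes every local update along a reference direction that the algorithm generates itself. The push is proportional to the length of the update and does not vanish at a stationary point. We ask what keeps the model near such a point, and show that sampling noise does. Suppose the updates have norm at most $G$ and their fluctuations spread over about $k$ directions. With full participation and exact gradients, DRAG can keep a gradient norm of order $G$ forever, however large $k$ is. With a small random cohort and the same drag strength, it attains average gradient norm $O(Gk^{-3/2})$ on non-convex objectives, at the rate of mini-batch SGD up to a logarithm. Lower bounds show that no small averaging weight improves this floor within subexponential time. For nearly orthogonal updates of nearly equal length, we also show that DRAG acts as FedAvg with an explicit server stepsize.

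## I. Introduction

In federated learning (FL), workers with different data return updates that point in different directions. Xiao, Zhu, Zhang, Ni and Wang [1], extending [2], respond with DRAG. Each update is bent toward a reference direction, and the reference is a moving average of the earlier bent updates.

This feedback raises a question. At a stationary point the raw updates cancel, but their corrections all push the same way. The model keeps moving, and its motion renews the reference. DRAG nevertheless trains well in the experiments of [1], which sample a subset of the workers in each round. What makes it turn back, and how close to stationarity can it stay?

### A. Related Work

The bound for DRAG in [1, Thm. 1] contains a term of the order of the gradient variance that persists as the stepsize vanishes. The general theory of biased SGD [3] gives a floor of the order of the bias, and this is tight for general oracles. In our setting the bias of DRAG has order $G$ at every point, so neither result gives a gradient norm below order $G$.

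Other methods that use a past global direction include server momentum [4], FedCos [5] and CRAFT [6]. It is observed in [5] that alignment moves the model farther along that direction than FedAvg [7] does. Charles et al. [8] measured nearly orthogonal worker updates on several FL tasks, which motivates our assumptions.

The intuition that noise erases the heading of a particle of fixed speed comes from physics [9], and it also underlies microcanonical samplers [10]. Self-aligning particles that climb a confining potential are studied in [11]. We know of no earlier use of this effect to bound the error of an aggregation rule.

### B. Contribution

Let $S$ be the cohort size, $\alpha$ the averaging weight of the reference, and $\nu=\alpha/S$.

- We prove that unmodified DRAG has error floor $O(G\nu^{3/2})$ whenever $\alpha$ is small and $k\nu$ exceeds a constant. The best choice gives $O(Gk^{-3/2})$, a factor $k^{3/2}$ below the bias.
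- We prove a matching lower bound. If $k\nu$ falls below a constant, the worst-case error rises to at least order $G/k$ for exponentially many rounds. Without sampling noise it has order $G$.
- For nearly orthogonal updates of nearly equal length, we identify DRAG with a linear momentum method and compute its gain over FedAvg.

Section II fixes the model, Section III explains the mechanism, Section IV states the bounds, and Section V concludes. The main proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The expectation $\mathbb E_t$ is conditional on the history before round $t$. When the round index is omitted, a superscript $+$ marks the next round. We write $\operatorname{avg}$ for the cohort average.

## II. System Model

### A. Federated Learning Framework

The goal is to minimize $f=\frac1M\sum_{m=1}^M F_m$. In each round the server draws $S$ workers uniformly without replacement. Each runs $U$ SGD steps of size $\eta$ from the current model $\theta$, using independent mini-batches, and ends at $\theta_m^U$. Put
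$$\tau=\eta U,\qquad g_m=(\theta_m^U-\theta)/\tau .$$
We write $g$ for the update of one uniformly drawn worker, $h=h(\theta)=\mathbb E g$ for its mean, and $\xi=g-h$.

### B. Divergence-Based Aggregation

Write the reference as $r=\rho u$ with $\rho=\|r\|$. With $x_m=\langle g_m,u\rangle/\|g_m\|$, DRAG computes
$$\lambda_m=c(1-x_m),\qquad v_m=(1-\lambda_m)g_m+\lambda_m\|g_m\|u,\qquad \Delta=\operatorname{avg}v_m, \tag{1}$$
$$\theta^{t+1}=\theta^t+\tau\Delta^t,\qquad r^{t+1}=(1-\alpha)r^t+\alpha\Delta^t. \tag{2}$$
The initial reference $r^0$ is the average raw update of the first cohort. This is [1, Alg. 1], with updates and reference divided by $\tau$. If $r=0$, then $u$ is any unit vector, and if $g_m=0$, then $x_m=0$.

We fix $c\in(0,1/2)$, which includes the values $0.1$ and $0.25$ used in [1]. Then $0\le\lambda_m<1$ and $\|v_m\|\le\|g_m\|$. By (2),
$$y^t:=\theta^t-\tau r^t/\alpha\quad\text{satisfies}\quad y^{t+1}=y^t+\tau r^t. \tag{3}$$

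## III. Sampling as Friction

### A. Motion of the Reference

Let $\perp$ denote projection orthogonal to $u$, and put $A(\theta)=\mathbb E[gg^\top/\|g\|]$. Expanding (1) gives
$$\langle v,u\rangle=c\|g\|+(1-2c)\langle g,u\rangle+cx^2\|g\|,\qquad (\mathbb Ev)_\perp=\big((1-c)h+cAu\big)_\perp. \tag{4}$$
Thus the large term $c\|g\|$ sets the speed of the model but does not turn the reference.

The following heuristic, with $G=1$, explains our bounds. Sampling tilts $u$ by a squared angle of order $\alpha^2/S=\alpha\nu$ per round, which damps each fixed component of $u$ at that rate. A gradient of norm $\ell$ turns $u$ at rate $\alpha\ell$, so the alignment of $u$ with the descent direction settles near $\ell/\nu$. Sampling also perturbs this alignment by about $k^{-1/2}$, which masks gradients below $\nu k^{-1/2}$. Finally, $\nu$ cannot be much smaller than $1/k$, because the term $Au$ can lock $u$ onto an axis at rate $\alpha/k$.

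### B. Equivalent Server Stepsize

When the updates have nearly equal lengths, the damping can be computed for all hyperparameters. Define
$$\Gamma=1-c+\frac{cS}{\alpha(1-c)}\Big(c+\sqrt{c^2+\alpha(2-\alpha)(1-c)^2/S}\Big),\qquad \mu=1-\frac{1-c}{\Gamma}. \tag{5}$$

**Theorem 1.** *Suppose that, for some $\sigma>0$, some $0<\delta\le1/2$ and all $\theta$,*
$$\mathbb E[gg^\top]\preceq\delta^2\sigma^2I,\qquad \mathbb E(\|g\|-\sigma)^2\le\delta^2\sigma^2 .$$
*Then $\tilde\theta^t=\theta^t+\frac{\tau\mu}{\alpha(1-\mu)}r^t$ satisfies*
$$\tilde\theta^{t+1}=\tilde\theta^t+\tau\Gamma\operatorname{avg}g_m^t+\tau\varepsilon^t,\qquad \mathbb E|\langle a,\varepsilon^t\rangle|\le C\delta^2\sigma$$
*for every fixed unit vector $a$ and every $t\ge C\log(1/\delta)$. Here $C$ depends only on $c,\alpha,S$.*

*Proof:* See Appendix A.

In each direction the raw update has scale $\delta\sigma$, while the error has scale $\delta^2\sigma$. To first order, DRAG therefore multiplies the whole FedAvg update by $\Gamma$, including any client drift in it.

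The setting $c=0.1$, $\alpha=0.25$, $S=10$ of [1] gives $\Gamma\approx2.29$. For that setting, [1] reports 70% accuracy on CIFAR-10 within 600 rounds, against more than 1,400 for its baselines, and $1400/600\approx2.33$. We have not tested the hypothesis of Theorem 1 on those runs, so this agreement is only a consistency check.

## IV. Convergence Analysis of DRAG

From now on, neither a small mean update nor equal lengths are required.

**Assumption 1. (Smoothness)** *Every mini-batch loss is $L$-smooth, and $f\ge f^*$.*

**Assumption 2. (Bounded stochastic gradients)** *Mini-batch gradients are unbiased and have norm at most $G$.*

**Assumption 3. (Spread fluctuations)** *There are $K,k\ge1$ such that, for every $\theta$,*
$$\|\xi\|\ge G/K\ \text{ almost surely},\qquad \mathbb E[\xi\xi^\top]\preceq (G^2/k)I .$$

Up to a factor $K^2$, the largest admissible $k$ at a given $\theta$ is the effective rank of the update covariance. No symmetry or isotropy is assumed. These assumptions are stronger than those of [1], but Theorem 3(a) shows that they do not lower the floor unless there is sampling noise.

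### A. Upper Bound under Partial Participation

**Theorem 2.** *There is $C_0=C_0(c,K)$ with the following property. Let Assumptions 1–3 hold, let $\nu=\alpha/S$, and suppose*
$$S\le \frac M2,\qquad \frac{C_0S}{k}\le\alpha\le\frac1{C_0},\qquad L\tau\le\frac{\alpha\nu^2}{C_0\log(1/\nu)} .$$
*Then, from any reference with $\|r^0\|\le G$, the norms $\ell_t=\|\nabla f(\theta^t)\|$ satisfy*
$$\frac1T\sum_{t=1}^{T}\mathbb E\min\{\ell_t^2,\nu G\ell_t\}\le C_0\left[\frac{\nu(f(\theta^0)-f^*)}{\tau T}+\frac{G^2\log(1/\nu)}{\alpha}\Big(L\tau+\frac1T\Big)+\nu^3G^2\right]. \tag{6}$$

*Proof:* See Appendix B.

**Corollary 1.** *Let Assumptions 1–3 hold, $S\le M/2$, and $(C_0/k)^{3/2}\le\epsilon\le(C_0S)^{-3/2}$. Choose $\alpha=S\epsilon^{2/3}$ and $L\tau=\alpha\epsilon^2/(C_0\log(1/\nu))$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\ell_t=O(\epsilon G)\qquad\text{for all }\ T\ge\Big(1+\frac{L(f(\theta^0)-f^*)}{G^2}\Big)\frac{\log(1/\epsilon)}{S\epsilon^4}.$$

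*Proof:* The right side of (6) is $O(\epsilon^2G^2)$. Since $\epsilon\le\nu$, every $\ell\ge0$ satisfies $\ell\le\epsilon G+\min\{\ell^2,\nu G\ell\}/(\epsilon G)$. ∎

Up to the logarithm, this is the round complexity of mini-batch SGD [12], including its linear speedup in $S$. The drag strength $c$ stays fixed as $\epsilon$ decreases. Since $\min\{\ell^2,\nu G\ell\}\ge\nu\ell^2$, Theorem 2 also lowers the floor in the squared-norm criterion of [1] from order $G^2$ to $O(G^2/k^2)$.

### B. Lower Bounds

In the next theorem, an *instance* has convex losses and exact local gradients. It satisfies Assumptions 1–3 with $G=L=1$, $K=4$ and the given $k$, and has $f(\theta^0)-f^*\le1$. DRAG uses $U=1$ and its own initialization.

**Theorem 3.** *There are $C_1,C_2$, depending only on $c$, such that the following hold for all $k\ge C_2$ and $\eta>0$.*

*(a) On some instance with $S=M$, for every $\alpha\in(0,1)$, we have $\ell_t=c/8$ for all large $t$.*

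*Now let $S\ge1$, $\alpha\le1/C_2$ and $T\ge C_2\big(1/\eta+k/(\alpha\nu)\big)$.*

*(b) If $\nu\le1/(C_1k)$ and $T\le e^{1/(C_2\nu)}$, then some instance with $M\ge2S$ has*
$$\frac1T\sum_{t=1}^T\mathbb E\ell_t\ge \frac1{C_2k}.$$

*(c) If $\nu\ge1/(C_1k)$, then some instance with $M\ge2S$ has*
$$\frac1T\sum_{t=1}^T\mathbb E\ell_t\ge\frac{\nu}{C_2\sqrt k}.$$

*Proof:* See Appendix C.

Both (b) and (c) are $\Omega(k^{-3/2})$, so the exponent in Corollary 1 is tight in this range. In (b), the reference locks onto an axis and carries the model uphill. In (c), long updates receive slightly less effective weight than short ones.

## V. Conclusion and Future Work

Sampling noise damps the reference of DRAG and reduces the effect of a bias of order $G$ to an error of order $Gk^{-3/2}$. The best averaging weight has order $S/k$, so it should grow with the cohort. We have not optimized the constants. Theorem 2 and Theorem 3(b)–(c) require $\alpha$ below a constant, and the floor for larger $\alpha$ remains open. So does the case $c\ge1/2$, where updates can receive zero or negative weight.

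## Appendix A: Proof of Theorem 1

Scale so that $\sigma=1$. Write $O_2(\delta)$ for a quantity with $L^2$ norm at most $C\delta$, and consider rounds $t\ge1$.

We have $\langle g_m,u\rangle=O_2(\delta)$. Separating the cases $\|g_m\|\ge1/2$ and $\|g_m\|<1/2$ gives
$$|x_m|\le2|\langle g_m,u\rangle|+2\big|\|g_m\|-1\big|=O_2(\delta).$$
With $\bar g=\operatorname{avg}g_m$, (1) becomes
$$\Delta=(1-c)\bar g+c\operatorname{avg}(x_mg_m)+bu,\qquad b=c\operatorname{avg}\big(\|g_m\|-\langle g_m,u\rangle\big)=c+O_2(\delta).$$
Here $\|x_mg_m\|=|\langle g_m,u\rangle|=O_2(\delta)$.

The normalized updates satisfy $\hat g_m=g_m+O_2(\delta)$. Given one sampled worker and its update, the law of another sampled update is at most $M/(M-1)\le2$ times the law of $g$. Hence $\langle\hat g_i,\hat g_j\rangle=O_2(\delta)$ for $i\ne j$, and $\|\bar g_\perp\|=S^{-1/2}+O_2(\delta)$. Therefore
$$\rho^+=\Psi(\rho)+O_2(\delta),\qquad \Psi(\rho)=\sqrt{((1-\alpha)\rho+\alpha c)^2+\alpha^2(1-c)^2/S}.$$

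The map $\Psi$ is a $(1-\alpha)$-contraction. Its fixed point is $\varrho=c+s$, where $s>0$ solves $(2-\alpha)s^2+2cs=\alpha(1-c)^2/S$. Solving this equation gives $c/\varrho=\mu$. After $C\log(1/\delta)$ rounds, $\rho=\varrho+O_2(\delta)$, and so $b-\mu\rho=O_2(\delta)$. Thus
$$\Delta=(1-c)\bar g+\mu r+e,\qquad e=c\operatorname{avg}(x_mg_m)+(b-\mu\rho)u=O_2(\delta).$$

For fixed $a$, it follows that $\langle a,r^+\rangle=(1-\alpha+\alpha\mu)\langle a,r\rangle+O_2(\delta)$. After another $C\log(1/\delta)$ rounds, $\langle a,r\rangle=O_2(\delta)$. Since $r=\varrho u+O_2(\delta)$, also $\langle a,u\rangle=O_2(\delta)$.

Each term of $\langle a,e\rangle$ is now a product of two $O_2(\delta)$ factors, so $\mathbb E|\langle a,e\rangle|\le C\delta^2$. Finally, (2) gives $\tilde\theta^+-\tilde\theta=\tau(\Delta-\mu r)/(1-\mu)$. The claim follows with $\varepsilon=e/(1-\mu)$. ∎

## Appendix B: Proof of Theorem 2

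Scale so that $G=1$. Then $g$, $v$ and $r$ have norm at most $1$. Constants $C$ and $\kappa_i>0$ depend only on $c,K$, and $C_0$ is chosen last.

Let $N=\lceil C'\log(1/\nu)/(\alpha\nu)\rceil$, with $C'$ a sufficiently large constant, and put $\beta=10L\tau N$. The stepsize condition gives $\beta\le\nu$. Fix $t_0\ge1$, condition on the history before round $t_0$, and write $-\nabla f(\theta^{t_0})=\ell n$ with $\|n\|=1$. We will find constants $\delta,\kappa>0$ such that
$$\mathbb E\langle r^{t_0+N},n\rangle\ge\begin{cases}\kappa,&\ell\ge\nu/\delta,\\ \kappa\ell/\nu-C(\sqrt\nu+\beta/\nu),&\ell<\nu/\delta.\end{cases} \tag{7}$$

### Step 1: Estimates within the window

Let $t_0\le t\le t_0+N$ and $A_0=A(\theta^{t_0})$. Unbiasedness and smoothness give $\|h+\nabla f\|\le L\tau$. Two local runs with the same worker and mini-batches satisfy $\|g-g'\|\le3L\|\theta-\theta'\|$. The map $g\mapsto gg^\top/\|g\|$ is $3$-Lipschitz. Hence
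$$\|h(\theta^t)-\ell n\|\le\beta,\qquad\|A(\theta^t)-A_0\|\le\beta. \tag{8}$$

If $\|h\|\le1/(2K)$, then $\|g\|\ge1/(2K)$. Otherwise $x^2\le4K^2\|h\|^2$. In both cases, for every unit $u$,
$$\mathbb Ex^2\le4K^2(\|h\|^2+1/k),\qquad\|A\|\le2K(\|h\|^2+1/k). \tag{9}$$
The second bound follows from $u^\top Au=\mathbb E[x\langle g,u\rangle]$ and the Cauchy–Schwarz inequality.

Put $p=\mathbb E_t[1-\lambda]\in[1-2c,1]$ and $b=\mathbb E_t[\lambda\|g\|]$. Then
$$\mathbb E_t\Delta=p\ell n+bu+\varepsilon,\qquad\|\varepsilon\|\le C(\ell k^{-1/2}+\nu), \tag{10}$$
where $\varepsilon=c\,\mathbb E_t[x\xi]+p(h-\ell n)$ is bounded using (8), (9) and $1/k\le\nu$. Moreover,
$$1\ge b\ge\tfrac c2\mathbb E_t\|g_\perp\|^2\ge\tfrac c2(K^{-2}-k^{-1})\ge\rho_*:=c/(4K^2).$$

Let $\zeta=\Delta-\mathbb E_t\Delta$. For any linear image of $v$, the cohort average has variance $S^{-1}\big(V_w+\frac{M-S}{M-1}V_b\big)$. Here $V_w$ and $V_b$ are the variances within and between workers, and $\frac{M-S}{M-1}\in[\frac12,1]$.

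If $P$ projects onto $\{u,h\}^\perp$, then $Pv=(1-\lambda)P\xi$ has variance at least $(1-2c)^2(K^{-2}-2/k)-1/k$. Therefore
$$\|\zeta\|\le2,\qquad\mathbb E_t\|\zeta\|^2\le\frac1S,\qquad\mathbb E_t\|\zeta_\perp\|^2\ge\frac{\kappa_0}S,\qquad\mathbb E_te^{s\langle\zeta,u\rangle}\le e^{s^2/S}. \tag{11}$$
The last bound uses Hoeffding's results [13]. A mean of $S$ variables in $[-1,1]$, independent or sampled without replacement, has centered moment generating function at most $e^{s^2/(2S)}$. Apply this first to the mini-batches and then to the cohort.

### Step 2: Large gradients

Assume $\ell\ge\nu/\delta$, $\alpha\le\delta$ and $k\nu\ge1/\delta$. Constants in this step do not depend on $\delta$. By (10), $\|\varepsilon\|^2\le C\delta\nu\ell\le C/S$.

Put $z=\langle u,n\rangle$, $q=1+z$, and
$$\psi(\rho)=1-(1-\rho/\rho_*)_+^2,\qquad\varphi(\rho)=\psi(\rho)/\rho,$$
$$X(r)=\varphi(\rho)(\rho+\langle r,n\rangle)=q\psi(\rho)\in[0,2].$$
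On $[0,1]$, the function $\varphi$ has a Lipschitz derivative, $\varphi\ge1$, and $0\le-\rho\varphi'\le\varphi$. The function $X$ is Lipschitz on the unit ball.

Write $r^+=\rho'u+w$, with $\rho'=(1-\alpha)\rho+\alpha b\in(0,1]$ and $w=\alpha(p\ell n+\varepsilon+\zeta)$. Since $\rho^+\le1$,
$$\tfrac12\|w_\perp\|^2\le\rho^+-\rho'-\langle w,u\rangle\le\|w\|^2/(2\rho').$$
Consequently,
$$\begin{aligned}X^+&\overset{(a)}\ge\varphi(\rho^+)\big(\rho'q+\langle w,u+n\rangle\big)+\tfrac12\|w_\perp\|^2\\&\overset{(b)}\ge q\psi(\rho')+\langle w,d\rangle+\tfrac12\|w_\perp\|^2-C\big(q\|w\|^2+\|w\|\,|\langle w,u+n\rangle|\big),\end{aligned} \tag{12}$$
where $d=\rho'q\varphi'(\rho')u+\varphi(\rho')(u+n)$. Step $(a)$ uses the lower bound on $\rho^+$. Step $(b)$ uses the upper bound and Taylor's formula for $\varphi$.

As $b\ge\rho_*$ and $\|u+n\|^2=2q$, we have
$$\psi(\rho')\ge\psi(\rho)+\alpha(1-\psi(\rho)),\qquad\|d\|\le C\sqrt q,$$
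$$\langle n,d\rangle=q\big(\varphi(\rho')+z\rho'\varphi'(\rho')\big)\ge q(1-z)/2.$$
Also $|\langle w,u+n\rangle|\le\alpha(\ell q+\sqrt{2q}\,\|\varepsilon+\zeta\|)$. The expected remainder in (12), together with $\alpha|\langle\varepsilon,d\rangle|$, is thus at most
$$\begin{aligned}C\alpha^2\big(\ell^2q+\ell\sqrt{q/S}+\sqrt q/S\big)+C\alpha\sqrt{\delta\nu\ell q}&\le C\delta\alpha\ell q+C\alpha\sqrt{\delta\nu\ell q}\\&\le\tfrac{\kappa_0}4\alpha\nu+C\delta\alpha\ell q.\end{aligned}$$
By (11), $\mathbb E_t\|w_\perp\|^2\ge\kappa_0\alpha\nu$.

Put $W=2-X$, and note that $W\le(1-z)+2(1-\psi(\rho))$. For small $\delta$, the preceding estimates give
$$\bar W:=\mathbb E_tW^+\le W-\kappa_1\alpha(\nu+\ell q)\qquad\text{whenever }W\ge1/8. \tag{13}$$
In all states, $|W^+-W|\le C\alpha$ and $\operatorname{Var}_t(W^+)\le C\alpha\nu$.

Define a convex function $V$ by $V(0)=0$ and $V'(s)=\min\{(s-\frac14)_+,\frac12\}^2$. If $W<1/8$, then $V(W)=V(W^+)=0$. Otherwise,
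$$\begin{aligned}\mathbb E_tV(W^+)&\overset{(a)}\le V(\bar W)+C\alpha\nu\big(\sqrt{V'(\bar W)}+\alpha\big)\mathbf 1\{W\le1\}\\&\overset{(b)}\le V(W)-\kappa_1\alpha\nu V'(\bar W)+C\delta\alpha\nu\\&\overset{(c)}\le(1-\kappa_1\alpha\nu/2)V(W)+C\delta\alpha\nu .\end{aligned}$$
Here $(a)$ is Taylor's formula, since $V''\le2\sqrt{V'}$ and $V$ is linear beyond $3/4$. For $(b)$, use convexity and (13). On $\{W\le1\}$ we have $q\ge1$, and $C\nu\sqrt{V'}\le\kappa_1\ell V'+C\nu^2/\ell$. Step $(c)$ uses $V'(\bar W)\ge V(W)/2-C\alpha$.

After $N$ rounds, $\mathbb EV(W)\le C\delta$, so $\Pr(W>1/2)\le C\delta$. On $\{W\le1/2\}$ we have $z\ge1/2$ and $\rho\ge\rho_*/2$. Fix $\delta$ small enough that $\mathbb E[\rho z]\ge\rho_*/8$. This proves the first case of (7).

### Step 3: Small gradients

Now $\ell<\nu/\delta$, and constants may depend on the fixed $\delta$. Assume $\alpha\le\delta'$ and $k\nu\ge1/\delta'$, where $\delta'$ is chosen at the end of the step. Put $\mathcal T=\mathbb E_t\Delta_\perp$. By (8)–(10),
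$$\|\mathbb E_t[gg^\top]\|+\|A\|\le C\delta'\nu,\qquad\|\mathcal T\|\le C\nu,\qquad\langle\mathbb E_t\Delta,u\rangle\ge\tfrac34\rho_* .$$
Thus $\rho^+\ge(1-\alpha)\rho+\alpha(\frac34\rho_*+\langle\zeta,u\rangle)$. Unrolling this inequality and using (11) gives, for $t\ge t_0+2/\alpha$,
$$\Pr(\rho_t<\rho_*/4)\le e^{-\rho_*^2/(64\nu)}\le\nu^3\le\alpha\nu^2. \tag{14}$$

On $\{\rho\ge\rho_*/4\}$, put $\gamma=\alpha/\langle\mathbb E_tr^+,u\rangle\in[\alpha,C\alpha]$. The vector $r^+$ is a positive multiple of $(1+\gamma\langle\zeta,u\rangle)u+\gamma\Delta_\perp$, whose norm is $R=1+O(\alpha(\|\zeta\|+\nu))$. For a fixed unit vector $a$ and $z=\langle u,a\rangle$, we get
$$z^+=(1-\pi)z+J,\qquad1-\pi=\frac{1+\gamma\langle\zeta,u\rangle}R,\qquad J=\frac{\gamma\langle\Delta_\perp,a\rangle}R .$$
Here $\pi$ lies between two positive constant multiples of $\alpha^2\|\Delta_\perp\|^2$. Hence $0\le\pi\le C\alpha^2$, and $\mathbb E_t\pi$ has order exactly $\alpha\nu$ by (11).

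Since $v_\perp=(1-\lambda)g_\perp$, we have $\mathbb E_t\langle\Delta_\perp,a\rangle^2\le C\nu^2+C\nu/S\le C\nu/S$. The Cauchy–Schwarz inequality then gives
$$\mathbb E_tJ^2\le C\alpha\nu^2,\qquad\mathbb E_t[(1-\pi)J]=\gamma\langle\mathcal T,a\rangle+O(\alpha\nu^{3/2}).$$

For a level $z_*\in[0,1]$, let $D=(z_*-z)_+$. Then $D^+\le|(1-\pi)D+\pi z_*-J|$. Squaring and using Young's inequality yields
$$\mathbb E_t(D^+)^2\le(1-\kappa_2\alpha\nu)D^2+2D\big(C_3\alpha\nu z_*-\gamma\langle\mathcal T,a\rangle\big)+C\alpha\nu(\alpha^2z_*^2+\nu) \tag{15}$$
for a constant $C_3$. By (4) and (8),
$$\langle\mathcal T,a\rangle=(1-c)\ell\langle n,a-zu\rangle+c\langle u,A_0a\rangle+O(\delta'\nu|z|+\beta). \tag{16}$$
When we take full expectations, the event in (14) adds only $C\alpha\nu^2$ to (15). We apply (15) twice.

First we bound $m_t=\sup_{\|a\|=1}\mathbb E\langle u^t,a\rangle^2$. Because $A_0$ is fixed,
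$$\|\langle u^t,A_0a\rangle\|_{L^2}\le C\delta'\nu\sqrt{m_t}. \tag{17}$$
Add (15) for $a$ and $-a$, with $z_*=0$. For small $\delta'$, (16), (17) and Young's inequality give
$$m_{t+1}\le(1-\kappa_2\alpha\nu/2)m_t+C\alpha\nu(\ell^2/\nu^2+E^2),\qquad E:=\sqrt\nu+\beta/\nu .$$
So $m_t\le C(\ell^2/\nu^2+E^2)$ throughout the second half of the window.

Next take $a=n$ and $z_*=\kappa_3\ell/\nu\le\kappa_3/\delta\le1/2$. For a sufficiently small constant $\kappa_3$,
$$2D\big(C_3\alpha\nu z_*-\gamma(1-c)\ell(1-z^2)\big)\le\kappa_2\alpha\nu D^2/4 .$$
Indeed, the left side is nonpositive for $z\ge-1/2$, and $D\ge1/2$ otherwise. Also $|z|\le D+z_*$ whenever $D>0$. Hence, in the second half of the window, (15)–(17) give
$$\mathbb E(D^+)^2\le(1-\kappa_2\alpha\nu/4)\mathbb ED^2+C\alpha\nu\big(\delta'^2\ell^2/\nu^2+E^2\big).$$
At time $t_0+N$, we therefore have $\|D\|_{L^2}\le C(\delta'\ell/\nu+E)$. With (14),
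$$\mathbb E[\rho z]\ge z_*\mathbb E\rho-\mathbb ED\ge(\kappa_3\rho_*/8-C\delta')\ell/\nu-CE .$$
Taking $\delta'$ small proves the second case of (7).

### Step 4: Descent

For $t=t_0+N$ we have $\|y^t-\theta^{t_0}\|\le2\tau N$. By (3) and smoothness,
$$f(y^{t+1})\le f(y^t)-\tau\ell\langle r^t,n\rangle+\tau\beta .$$
In the second case of (7), use $C\ell\sqrt\nu\le\kappa\ell^2/(2\nu)+C\nu^2$ and $\ell\beta/\nu\le C\beta$. Both cases then give
$$\mathbb E[f(y^t)-f(y^{t+1})]\ge\tfrac{\kappa\tau}2\,\mathbb E\min\{\ell_{t_0},\ell_{t_0}^2/\nu\}-C\tau(\nu^2+\beta).$$
Sum over $t_0=1,\dots,T$, and use $f(y^{N+1})\le f(\theta^0)+3\tau N$. Multiplying by $\nu/(\tau T)$ and substituting $N$ and $\beta$ gives (6). ∎

## Appendix C: Proof of Theorem 3

Constants now depend only on $c$. Work in $\mathbb R^{d+1}$ with basis $e_0,\dots,e_d$, where $d\ge k$. There are $M=4d$ workers, indexed by $j\in\{1,\dots,d\}$ and $s,s'\in\{\pm1\}$, with losses
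$$F_{j,s,s'}(\theta)=f(\theta_0)-\epsilon s\theta_0-s'N_s\theta_j .$$
The scalar $h=-f'(\theta_0)$ is the projection of $-\theta_0$ onto an interval $I\ni0$. The updates are
$$g_m=a_me_0+s'_mN_{s_m}e_{j_m},\qquad a_m=h+\epsilon s_m .$$
Each choice below has $\epsilon\le k^{-1/2}$, $N_\pm\in[\frac14,\frac34]$ and $\|g_m\|\le1$, so it defines an instance. With $z=\langle u,e_0\rangle$, (3) gives
$$\theta_0^t=\theta_0^0+\eta\sum_{i<t}\rho_iz_i+O(\eta/\alpha). \tag{18}$$

### Part (a)

Take $\epsilon=0$, $N_\pm=1/2$, $I=[-c/8,c/8]$ and $\theta^0=-e_0$. Initially $u=e_0$. Whenever $u=e_0$, the other coordinates cancel, and (4) gives $\langle\Delta,e_0\rangle\ge c/2-c/8$. Hence $u=e_0$ forever and $\theta_0^t\to\infty$, which proves (a).

### Reduction for parts (b) and (c)

Take $d\ge4S^2T^2$. With probability at least $1/2$, all indices $j$ drawn in rounds $0,\dots,T$ are distinct. Condition on such a sequence of indices, which costs at most a factor $2$ in the lower bounds. The signs $s_m$ are then independent and uniform. Write $\bar s=\operatorname{avg}s_m$.

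For $t\ge1$ we have $\langle g_m,u\rangle=za_m$. Thus $r^+=\rho'u+\alpha pe_0+\alpha w$, where $w$ is orthogonal to $u$ and $e_0$, and
$$\rho'=(1-\alpha)\rho+\alpha b,\qquad b=c\operatorname{avg}(\|g_m\|-za_m),$$
$$p=\operatorname{avg}\Big((1-c)a_m+\frac{cza_m^2}{\|g_m\|}\Big),\qquad\|w\|^2=\frac1S\operatorname{avg}\big((1-\lambda_m)^2N_{s_m}^2\big).$$
With $\omega=\alpha p/\rho'$ and $\chi=\alpha^2\|w\|^2/\rho'^2$,
$$z^+=\frac{z+\omega}{\sqrt{1+2z\omega+\omega^2+\chi}}=z+(1-z^2)\omega-\frac{\chi z}2+O(\omega^2+|\omega|\chi+|z|\chi^2). \tag{19}$$
The fraction is increasing in $\omega$. The expansion holds uniformly when $\rho\ge c/16$ and $\alpha$ is small. Also, by (4),
$$\rho^+\ge(1-\alpha)\rho+\alpha c/8\qquad\text{if }za_m\ge-2\epsilon\text{ for all sampled }m. \tag{20}$$

### Part (b)

Take $\epsilon=k^{-1/2}$, $N_\pm=1/4$, $I=[-c\epsilon^2/8,\,3/4]$ and $\theta^0=-\frac34e_0$. Since $r^1=r^0+O(\alpha)$, we have $z_1>0.9$ and $\rho_1\ge1/2$. Until $z$ first falls below $1/2$, (20) keeps $\rho\ge c/8$, and $|z^+-z|\le C\alpha\le0.1$.

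For $z\ge1/2$, the inequality $a_m^2\ge\epsilon^2/2-h^2$ gives
$$p\ge(1-c)(h+\epsilon\bar s)+\tfrac c2(\epsilon^2/2-h^2)\ge(1-c)\epsilon\bar s+c\epsilon^2/8 .$$
Moreover $\rho'=\mathbb E_t\rho'+O(\alpha\epsilon)$ and $\chi\le C\alpha\nu$. Insert the lower bound for $p$ into (19), using monotonicity. If $C_1$ is large and $\alpha$ is small, then for $z\in[0.5,0.9]$,
$$z^+-z\ge\gamma\big((1-c)\epsilon\bar s+c\epsilon^2/16\big),\qquad\gamma=\frac{\alpha(1-z^2)}{\mathbb E_t\rho'}\in[\alpha/C,C\alpha].$$

Since $\mathbb Ee^{\lambda\bar s}\le e^{\lambda^2/(2S)}$, the process $e^{-\Lambda z}$ is a supermartingale while $z$ stays in this interval, with $\Lambda=1/(C\nu)$. To fall below $1/2$, the process $z$ must lose at least $0.3$ during one stay. By the maximal inequality and a union bound over starting times, this has probability at most $Te^{-0.3\Lambda}\le1/2$.

Otherwise $\rho_tz_t\ge c/16$ for $1\le t\le T$. By (18), $\theta_0^t\ge1$ for $T/2\le t\le T$, and there $\ell_t=c/(8k)$. This proves (b) and fixes $C_1$.

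### Part (c)

Let $\delta\le1/C_1$ be a small constant, and assume $\alpha\le\delta^2$. Take $\epsilon=\delta k^{-1/2}$, so that $\epsilon^2\le\delta\nu$. Take $N_s=\frac12+\frac s4$, $I=[-\delta\nu\epsilon,\delta\nu\epsilon]$ and $\theta^0=0$. Constants implicit in $O(\cdot)$ do not depend on $\delta$.

By (20), $\rho_t\ge c/16$ for $t\ge1+1/\alpha$. Every function of one sign is affine, so
$$b=\tfrac c2+O(\epsilon)+\big(\tfrac c4+O(\epsilon)\big)\bar s,$$
with coefficients fixed before the round. Also,
$$p=(1-c)\epsilon\bar s+O\big(\delta\nu(\epsilon+|z|)\big).$$
Use $\mathbb E\bar s^2=1/S$, $\mathbb EN_s^2=5/16$, and the identity
$$\frac1{\rho'}-\frac1{\mathbb E_t\rho'}=-\frac{\alpha(b-\mathbb E_tb)}{\rho'\,\mathbb E_t\rho'}.$$
These give
$$\mathbb E_t\omega=-\frac{c(1-c)}4\frac{\alpha\nu\epsilon}{\rho^2}+O\big(\delta\alpha\nu(\epsilon+|z|)\big),\qquad\mathbb E_t\chi=\frac{5(1-c)^2}{16}\frac{\alpha\nu}{\rho^2}\big(1+O(\delta)\big).$$
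In addition, $\mathbb E_t\omega^2=O(\alpha\nu(\epsilon^2+\alpha\nu z^2))$, $|\omega|=O(\alpha\epsilon)$ and $\chi=O(\alpha\nu)$. Put $z_\infty=-\frac{8c}{5(1-c)}\epsilon$. Substitution into (19) yields
$$\mathbb E_tz^+=z-\frac{5(1-c)^2\alpha\nu}{32\rho^2}(z-z_\infty)+O\big(\delta\alpha\nu(\epsilon+|z|)\big), \tag{21}$$
$$\mathbb E_t(z^+-z)^2=O\big(\alpha\nu(\epsilon^2+\delta z^2)\big).$$
For small $\delta$, it follows that
$$\mathbb E(z^+)^2\le(1-\alpha\nu/C)\,\mathbb Ez^2+O(\alpha\nu\epsilon^2).$$
The length satisfies $\rho^+=(1-\alpha)\rho+\alpha(\frac c2+\frac c4\bar s)+O(\alpha\delta)$.

Hence, after $t_1=C_\delta\log k/(\alpha\nu)$ rounds, $\|z_t\|_{L^2}=O(\epsilon)$ and $\|\rho_t-c/2\|_{L^2}=O(\delta)$. By the Cauchy–Schwarz inequality, replacing $\rho$ by $c/2$ in the expectation of (21) costs $O(\delta\alpha\nu\epsilon)$. For $t\ge2t_1$ we obtain
$$\mathbb Ez_t=z_\infty+O(\delta\epsilon),\qquad\mathbb E[\rho_tz_t]=\tfrac c2z_\infty+O(\delta\epsilon)\le\tfrac c4z_\infty,$$
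where the last inequality fixes $\delta$.

By (18) and the lower bound on $T$, every $t\in[T/2,T]$ satisfies
$$\mathbb E|\theta_0^t|\ge\eta\epsilon t/C,\qquad\|\theta_0^t\|_{L^2}\le C\eta\epsilon t.$$
The Paley–Zygmund inequality gives $|\theta_0^t|\ge\eta\epsilon t/(2C)\ge\delta\nu\epsilon$ with probability bounded below by a constant. On that event, $\ell_t=\delta^2\nu/\sqrt k$. This proves (c). ∎
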